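# Neighbor-to-neighbor equilibrium seeking in voltage support games with reactive reserve: size-independent convergence is polynomial, not linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carnevale et al. prove linear convergence of a distributed equilibrium seeking algorithm, with instance-dependent constants, and apply it to a voltage support game. We ask what rate can be guaranteed for that game independently of the number of buses, when messages travel only along the lines. We consider radial feeders with bounded degree, comparable lines with a common resistance-to-reactance ratio, one charger per bus, and identity cost weights. Every inverter can cancel its local load with a margin $\eta$, whatever its charging schedule. We show that dual gradient descent has root-mean-square error $O(t^{-c\eta^{1/3}})$ after $t$ rounds, uniformly in the feeder size. For small $\eta$ and a sufficiently large absolute degree bound, every algorithm has worst-case error $\Omega(t^{-C\eta^{1/3}})$. Here $c$ and $C$ are absolute constants. If the degree bound may depend on $\eta$, a size-independent linear rate is impossible for every $\eta<1$.

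## I. Introduction

Aggregative games are often used to coordinate large populations of devices, so the dependence of a guarantee on the population size matters. Carnevale, Fabiani, Fele, Margellos and Notarstefano [1], [2] show that their algorithm TRADES approaches the Nash equilibrium (NE) of a strongly monotone aggregative game with error $a_1e^{-a_2t}$. Their aggregator need not be an average, and in [1] it is the vector of bus voltages produced by electric vehicle chargers. The constants $a_1,a_2$ depend on the instance, and every charger estimates the voltage of every bus.

There are reasons to expect a local method with a size-independent linear rate for this game. The inverse of the reactance matrix is a sparse Laplacian, a fact behind many neighbor-to-neighbor voltage controllers [3]–[5]. Without capacity limits, it does yield such a rate. Moreover, solutions of many network optimization problems have exponentially decaying sensitivity to distant data [6], [7]. The decay rates, however, depend on spectral or regularity constants that need not be uniform once inverters saturate.

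On the negative side, Bolognani et al. [8] show that purely local controllers can fail to regulate the voltage, and black-box lower bounds are known for general objectives [9]. Neither covers this game when each bus has enough capacity to cancel its own load. In that case a flat voltage profile is attainable with no communication at all.

We determine what is possible in this favorable case, under the assumptions of §II. With a reserve $\eta$, dual gradient descent converges at a size-independent power law. The algorithm is classical, but its usual bound (see, e.g., [10]) involves the Euclidean norm of the multipliers, whose mean square is not uniformly bounded here. We replace that bound by a self-improving estimate in the style of Gehring's lemma [11]. We then construct feeders on which saturated inverters carry the effect of the loads over long distances. The indistinguishability argument of distributed computing [12] turns them into lower bounds for all algorithms. The upper and lower exponents are both of order $\eta^{1/3}$. To our knowledge, both bounds are new.

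*Notation*: $P_X[\cdot]$ is the projection onto $X$, $\mathrm{sat}$ is the projection onto $[-1,1]$, $r_+=\max\{r,0\}$, and $\mathbf 1$ is the all-ones vector. We write $a\asymp b$ if $a/b$ lies between two positive constants.

## II. Problem setup

### A. The voltage support game

A feeder is a tree with a substation $0$ and buses $1,\dots,N$. Line $\{i,j\}$ has reactance $1/w_{ij}$ and resistance $\rho/w_{ij}$. Let
$$(Lv)_i=\sum_j w_{ij}(v_i-v_j),\qquad v_0=0 .$$
Entry $(i,j)$ of $L^{-1}$ is the reactance shared by the paths from $i$ and $j$ to the substation. Thus $L^{-1}$ and $\rho L^{-1}$ are the reactance and resistance matrices of the linearized DistFlow model [13]. They act separately on each of $T$ time slots.

The charger at bus $i$ chooses active and reactive injections $x_i=(p_i,q_i)\in\mathbb R^{2T}$ in
$$X_i=\{(p_i,q_i): p_i\in A_i,\ p_{i\tau}^2+q_{i\tau}^2\le1\text{ for all }\tau\}.$$
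The set $A_i\subseteq[-1,1]^T$ of charging schedules is nonempty, closed and convex. Let $\ell_i\in\mathbb R^T$ be the uncontrolled load, in reactive units, and let $\pi\in\mathbb R^T$ be the energy price. The costs are
$$J_i=-\pi^\top p_i+\|\sigma(x)-\bar\sigma\|^2+\|x_i\|^2,\qquad \sigma(x)=L^{-1}(\rho p+q),\qquad\bar\sigma=L^{-1}\ell .$$
These are the costs of [1, §II-B] with identity weights. The unique NE $x^\star$ minimizes the strongly convex potential
$$\tfrac12\|\sigma(x)-\bar\sigma\|^2+\tfrac12\sum_i\big(\|x_i\|^2-\pi^\top p_i\big)\tag{1}$$
over $\prod_iX_i$.

### B. Reserve and size-independent rates

**Assumption II.1** (Feeder). All degrees are at most $\Delta$, and all reactances lie in $[1,2]$.

**Assumption II.2** (Reserve). For some $\eta\in(0,1)$, and for all $i$, $\tau$ and $p_i\in A_i$,
$$|\ell_{i\tau}-\rho p_{i\tau}|\le\sqrt{1-p_{i\tau}^2}-\eta .$$

**Definition II.3** (Size-independent error). A *$t$-round algorithm* lets bus $i$ output any function $\hat x_i$ of the whole feeder and of the data $(\ell_j,A_j)$ of the buses within $t$ lines of $i$. For fixed $T,\rho,\pi$, set
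$$\mathcal E_{\eta,\Delta}(t)=\inf\,\sup\ N^{-1/2}\|\hat x-x^\star\|.$$
The infimum is over $t$-round algorithms. The supremum is over all instances, of every size, that satisfy Assumptions II.1 and II.2.

Message size and computation are unrestricted. The definition therefore includes TRADES, and any modification of it, when the communication graph is the feeder.

## III. Nash equilibrium seeking algorithm

### A. Algorithm description and main results

Introduce the voltage drop $e=\bar\sigma-\sigma(x)$ and a multiplier $y$ for the constraint $Le=\ell-\rho p-q$. The dual of (1) is to minimize
$$\Phi(y)=\tfrac12\|Ly\|^2+\sum_i\max_{x_i\in X_i}\Big\{y_i^\top(\rho p_i+q_i-\ell_i)-\tfrac12\|x_i\|^2+\tfrac12\pi^\top p_i\Big\}.$$
The maximizer is $x_i(y_i)=P_{X_i}[(\pi/2+\rho y_i,\,y_i)]$. Let $f_i(y_i)=\rho p_i+q_i-\ell_i$ be the corresponding net injection. Then $\nabla\Phi(y)=L^2y+f(y)$ is Lipschitz with constant $\Lambda=4\Delta^2+\rho^2+1$. The unique minimizer $y^\star$ satisfies $x(y^\star)=x^\star$.

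> **Algorithm 1** Dual gradient descent (agent $i$)
>
> **Initialization**: $y_i^0=0$
>
> **For** $t=0,1,\dots$ **do**
> $$x_i^t=x_i(y_i^t),\qquad e_i^t=(Ly^t)_i,\qquad y_i^{t+1}=y_i^t-\Lambda^{-1}\big((Le^t)_i+f_i(y_i^t)\big)$$

An iteration takes two rounds, with $T$ numbers per message. The stepsize depends on neither $N$ nor $\eta$.

**Theorem III.1.** *Under Assumptions II.1 and II.2, there is $C=C(\eta,\Delta,\rho,T)$ such that Algorithm 1 satisfies*
$$\|x^t-x^\star\|\le C\sqrt N\;t^{-\eta^{1/3}/16000}\qquad\text{for all }t\ge1.$$

**Theorem III.2.** *Fix any $T,\rho,\pi$.*

*(i) For every $\eta\in(0,1)$ there are $\Delta$ and $C$ with the following property. For each $t\ge2$, there are two instances that satisfy Assumptions II.1 and II.2, have at most $t^C$ buses, and differ only in their loads. Both loads vanish within $t$ lines of some bus $i$, but $q_i^\star=\mathbf 1$ in one instance and $q_i^\star=-\mathbf 1$ in the other.*

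*(ii) There are absolute constants $\eta_0,\Delta_0,C_0>0$ such that, for every $\eta\in(0,\eta_0]$, some $c_\eta>0$ satisfies*
$$\mathcal E_{\eta,\Delta_0}(t)\ge c_\eta\,t^{-C_0\eta^{1/3}}\qquad\text{for all }t\ge1 .$$

Part (i) gives $\mathcal E_{\eta,\Delta}(t)\ge t^{-C/2}$. It also excludes any bound $a_1e^{-a_2t}$ with $a_1$ polynomial in $N$ and $a_2=N^{-o(1)}$, even when the loads are an arbitrarily small fraction of capacity.

For $\eta\le\eta_0$ and $\Delta\ge\Delta_0$, Theorem III.1 and part (ii) show that size-independent accuracy $\varepsilon$ takes $\varepsilon^{-\Theta(\eta^{-1/3})}$ rounds as $\varepsilon\to0$.

We prove Theorem III.1 next and Theorem III.2 in §IV.

### B. Proof of Theorem III.1

The reserve bounds the first moment of the multipliers. We improve this bound by a small power, which becomes the convergence exponent. Set $\theta=\eta^{1/3}$ and $\gamma=\theta/2000$. The proof has five steps.

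*1. Reduction to a regularized problem:* For $\alpha\ge0$, let $y(\alpha)$ minimize $\Phi(y)+\frac\alpha2\|y\|^2$, with optimal value $V(\alpha)$. Then $V'(\alpha)=\frac12\|y(\alpha)\|^2$.

Gradient descent decreases $\Phi$, and for every $y$ it satisfies
$$\Phi(y^{t+1})\le\Phi(y)+\tfrac\Lambda2\big(\|y^t-y\|^2-\|y^{t+1}-y\|^2\big).$$
Summing gives $\Phi(y^t)\le V(\Lambda/t)$. The maximizations in $\Phi$ are 1-strongly concave, so
$$\tfrac12\|x^t-x^\star\|^2\le\Phi(y^t)-\Phi(y^\star)\le\tfrac12\int_0^{\Lambda/t}\|y(\alpha)\|^2\,d\alpha .$$
The case $t<16\Lambda$ is trivial because the sets $X_i$ are bounded. It therefore suffices to prove
$$\alpha\|y(\alpha)\|^2\le C_\eta NT\alpha^{\gamma/4},\qquad 0<\alpha\le1/16.\tag{2}$$

*2. Energy balance:* Fix $\alpha$ and one slot. Write $y_i$ and $f_i$ for the components of $y(\alpha)$ and $f(y(\alpha))$ in that slot. The optimality condition reads
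$$Ly=e,\qquad Le=-f-\alpha y.$$
Given $p_i$, the injection $q_i$ is $y_i$ clipped to the remaining capacity. Assumption II.2 then gives
$$|f_i|\le2,\qquad\text{and}\qquad f_iy_i\ge\eta|y_i|\ \text{ if }|y_i|\ge1.\tag{3}$$
Define
$$d_i:=e_i^2+f_iy_i+\alpha y_i^2=\sum_jw_{ij}(y_ie_j-e_iy_j).\tag{4}$$
The summands are antisymmetric, so $\sum_id_i=0$.

Let $D_i=e_i^2+|f_iy_i|+\alpha y_i^2$. By (3), $D_i=d_i$ if $|y_i|\ge1$, and $D_i\le d_i+4$ otherwise. Hence
$$\sum_iD_i\le4N,\qquad\sum_i|y_i|\le(1+4/\eta)N.\tag{5}$$

*3. A two-point inequality:* For $z\in\mathbb R^2$ with $r=\|z\|$, put
$$\chi(z)=\min\{(r-2)_+,1\},\qquad g(z)=\min\{(r-1)_+,2\},\qquad\Gamma(z)=g(z)\,z/r,$$
with $\Gamma(0)=0$. The next lemma replaces the chain rule on a graph.

**Lemma III.3.** *For all $z,z'\in\mathbb R^2$,*
$$|\chi(z')-\chi(z)|\,|\det(z,z')|\le12\,\langle\Gamma(z')-\Gamma(z),z'-z\rangle .$$

*Proof.* Use primes for the quantities at $z'$. Assume $r\le r'$, let $\vartheta$ be the angle between the points, and let $\delta=\chi'-\chi$. Then $\delta\le g'-g\le r'-r$. The inner product equals
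$$I=(g'-g)(r'-r)+(g'r+gr')(1-\cos\vartheta)\ge0 .$$
If $\delta>0$, then $r<3$ and $g'\ge1$, so $I\ge\delta(r'-r)+\frac r2\sin^2\vartheta$.

The left side of the claim is $\delta rr'|\sin\vartheta|$. For $r'\ge4$, it is at most $3\delta r'\le12\delta(r'-r)$. For $r'<4$, it is at most $2r\delta^2+2r\sin^2\vartheta\le6I$. ∎

*4. Comparison across amplitudes:* Let $s_i=\max\{|e_i|,\sqrt{\theta|y_i|}\}$. For $4\le E\le\alpha^{-1/2}$, set
$$Y=E^2/\theta,\qquad z_i=(y_i/Y,\ e_i/E),\qquad r_i=\|z_i\|.$$
Multiply (4) by $\chi(z_i)$, sum by parts, and apply Lemma III.3 on each line. This gives
$$\sum_i\chi(z_i)d_i\le12\,YE\sum_i\langle\Gamma(z_i),(Lz)_i\rangle\le24\sum_{r_i>1}\frac1{r_i}\Big(\frac EY|y_ie_i|+\frac YE|e_if_i|+\frac YE\alpha|e_iy_i|\Big).\tag{6}$$
If $r_i>1$, then $s_i\ge E/2$ and $r_i\ge s_i/E$. We bound the three terms, each with its factor $1/r_i$.

- The first is at most $E|e_i|$. If $s_i=|e_i|$, then $s_i|e_i|\le D_i$. Otherwise $|y_i|\ge1$, and $D_i\ge e_i^2+\theta^3|y_i|\ge\theta s_i|e_i|$. In both cases the term is at most $ED_i/(\theta s_i)$.
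- The second is at most $Y|f_i|$. Since $s_i^2|f_i|\le2D_i$, it is at most $4ED_i/(\theta s_i)$.
- The third is at most $(Y/s_i)\sqrt\alpha\,D_i\le ED_i/(\theta s_i)$.

On the left of (6), $\chi(z_i)>0$ forces $|y_i|\ge1$ or $|e_i|\ge4$, and hence $d_i\ge D_i/2$. Also, $s_i\ge3E$ implies $\chi(z_i)=1$. Therefore
$$\sum_{s_i\ge3E}D_i\le\frac{288}\theta\sum_{s_i\ge E/2}\frac E{s_i}D_i.\tag{7}$$

*5. Self-improvement:* Let $S=\sum_iD_i\min\{s_i/3,\alpha^{-1/2}\}^\gamma$. Multiply (7) by $\gamma E^{\gamma-1}$ and integrate over $[4,\alpha^{-1/2}]$:
$$S-4^\gamma\sum_iD_i\le\frac{576\gamma}\theta\sum_iD_i\min\{2s_i,\alpha^{-1/2}\}^\gamma\le\frac{576\cdot6^\gamma}{2000}S\le\frac S2 .$$
By (5), $S\le16N$.

The buses with $|y_i|\le\alpha^{-1/2}$ contribute at most $\sqrt\alpha(1+4/\eta)N$ to $\alpha\|y\|^2$. The others have $s_i\ge\sqrt\theta\,\alpha^{-1/4}$ and $\alpha y_i^2\le D_i$, so they contribute at most $16N(3\alpha^{1/4}/\sqrt\theta)^\gamma$. Summing over the slots proves (2). ∎

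## IV. Voltage support revisited: the lower bounds

Take $A_i=\{0\}$ and the same loads in every slot. The slots decouple, so we may assume $T=1$. The equilibrium is $q^\star=\mathrm{sat}(y)$, where $y$ is the unique solution of
$$Ly=e,\qquad Le=-f,\qquad f=\mathrm{sat}(y)-\ell.\tag{8}$$
Assumption II.2 becomes $|\ell_i|\le1-\eta$. Where $|y_i|\ge1$, this says $f_i\operatorname{sign}y_i\in[\eta,2-\eta]$.

We construct $y$ first and read the loads from (8). The proof of Theorem III.2 also has five steps.

*1. Two building blocks:* A *port* is a bus $o$ with prescribed values $(y_o,e_o)$, at which the lines already built contribute $\phi$ to $(Ly)_o$ and $\psi$ to $(Le)_o$. To *close* a port is to hang a tree from $o$ and extend $y,e$ so that (8) holds at $o$ and at the new buses, with $|\ell|\le1-\eta$.

**Lemma IV.1** (Bush). *Let $\mu=\phi/e_o$ and $\kappa=|\psi/e_o|$. Suppose that $\kappa\le1/16$, $\kappa\mu\ge16$ and $|y_o|\ge10|\phi|+1$. Suppose also that both numbers $-(1\pm4\kappa)(\psi/\mu)\operatorname{sign}y_o$ lie in $[\eta,2-\eta]$. Then a binary tree with at most $2\mu$ buses and reactances in $[1,2]$ closes the port.*

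*Proof.* Fill a binary tree level by level with $m-1$ buses and unit reactances. Attach its root to $o$ by a line of reactance $\xi\in[1,2]$. Let $G$ be its reactance matrix relative to $o$, with a zero row and column added for $o$. Each child's subtree has at most two thirds of the buses in its parent's subtree, so the row sums of $G$ are at most $4m$.

On these $m$ buses, set
$$f=-(\psi/m)\mathbf 1,\qquad e=e_o\mathbf 1-Gf,\qquad y=y_o\mathbf 1+Ge.$$
The equations $Ly=e$ and $Le=-f$ hold on all of them provided $\mathbf 1^\top e=\phi$. This condition is
$$m+(\psi/e_o)\,\bar G=\mu,\qquad\text{where }\ \bar G=\mathbf 1^\top G\mathbf 1/m\in[0,4m].\tag{9}$$

Consider integers $m\in[\mu/2,2\mu]$. As $\xi$ varies, the left side of (9) sweeps an interval of length $\kappa(m-1)^2/m>2$. Adding a bus changes $\bar G$ by at most $8$, so consecutive intervals overlap. The first interval lies below $\mu$ and the last lies above it. Hence (9) has a solution, and it satisfies $|\mu/m-1|\le4\kappa$.

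Finally, $|e_i|\le\frac54|e_o|$ gives $|y_i-y_o|\le10|\phi|$. All $m$ buses are thus saturated with the sign of $y_o$, and the hypothesis on $\psi/\mu$ gives $|\ell_i|\le1-\eta$. ∎

**Lemma IV.2** (Terminal). *There is an integer $b$, depending only on $\max\{\eta,1/2\}$, such that every port can be closed by a complete $b$-ary tree rooted at $o$, with unit reactances. The functions $y,e,\ell$ are constant on each level, and $y=0$ on the last two levels. The depth, $|y|$ and $|e|$ are bounded when the port data are bounded.*

*Proof.* Index the levels by $n$ and write $\partial v_n=v_n-v_{n-1}$. Then $(Lv)_n=\partial v_n-b\,\partial v_{n+1}$. Represent the port by fictitious levels $-1$ and $-2$. The conditions
$$y_0=y_o,\qquad\partial y_0=\phi,\qquad(Ly)_0=e_o,\qquad(Ly)_{-1}=e_o-\psi$$
fix $y_{-2},\dots,y_1$. For $n\ge0$ we may choose $a_n=b^2\partial^2y_{n+2}$ freely, and the load is
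$$\ell_n=\mathrm{sat}(y_n)+a_n-2a_{n-1}/b+a_{n-2}/b^2 .$$

Let $\beta=\min\{1/4,(1-\eta)/2\}$ and take $b\ge6/\beta$. First choose $\ell_n=0$ until two consecutive $|a_n|$ are at most $2$. This takes a bounded number of levels, since $|a_n|\le1+\frac3b\max\{|a_{n-1}|,|a_{n-2}|\}$. From then on, any choice with $|a_n+\mathrm{sat}(y_n)|\le\beta$ gives $|\ell_n|\le2\beta\le1-\eta$.

Put $v_n=b\,\partial y_{n+1}$ and choose $a_n=-\mathrm{sat}(y_n)-\beta\,\mathrm{sat}(v_n)$. The recursion is then exactly Euler's method, with step $1/b$, for
$$\dot y=v,\qquad\dot v=-\mathrm{sat}(y)-\beta\,\mathrm{sat}(v).\tag{10}$$
For $U=v^2/2+\int_0^y\mathrm{sat}$, convexity gives
$$U_{n+1}-U_n\le-\tfrac\beta bv_n\,\mathrm{sat}(v_n)+\tfrac1bv_n\big(\mathrm{sat}(y_{n+1})-\mathrm{sat}(y_n)\big)+\tfrac2{b^2}.$$

Sum this over a block of $b$ steps that starts at a point $(y,v)$ with $U\ge100$. The velocity changes by at most $2$ during the block.

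- If $|v|\ge6$, then $y_n$ is monotone. The sum is at most $-\frac23\beta|v|+(3|v|+2)/b$.
- If $|v|<6$, then $|y|\ge82$, so $\mathrm{sat}(y_n)$ is constant. The velocity moves monotonically by at least $1/(2b)$ per step. Thus $|v_n|\ge1/8$ on at least $b/2-1$ steps, and the sum is at most $-\beta/128+3/b$.

For large $b$, each such block decreases $U$ by at least $\beta/200$. We therefore reach $U<100$ after a bounded number of blocks.

By LaSalle's principle applied to $U$, solutions of (10) tend to zero, uniformly from $\{U\le100\}$. Euler's method converges uniformly on bounded time intervals. So, given $\delta>0$ and $b$ large enough, we obtain $3b$ consecutive levels with $|y_n|,|v_n|\le\delta$ and $|a_n|\le2\delta$.

Multiply $y$ by a fixed smooth cutoff, rescaled to fall from $1$ to $0$ across the middle $b$ of these levels. The modified $y_n$ and $a_n$ are $O(\delta)$. They satisfy $|a_n+\mathrm{sat}(y_n)|\le\beta$ if $\delta$ is a small enough multiple of $\beta$. End the tree four levels after the cutoff reaches zero. ∎

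*2. Chains:* We first solve (8) on a weighted path. Fix $\lambda>1$. For $k\ge1$ and $E_0\ge1$, let
$$E_j=E_0\lambda^{\min\{j,\,2k+1-j\}},\qquad0\le j\le2k+1.$$
A *chain* consists of points $\zeta_j=(y_j,e_j)$ for $0\le j\le2k+1$, weights $c_j>0$ for $0\le j\le2k$, and numbers $m_j>0$ and $f_j$ for $1\le j\le2k$, such that
$$c_{j-1}(\zeta_j-\zeta_{j-1})+c_j(\zeta_j-\zeta_{j+1})=m_j(e_j,-f_j).\tag{11}$$
We use families of chains with three properties.

- (a) $|y_j|\asymp E_j^2$, $|e_j|\asymp E_j$, $c_j\asymp c_{j-1}$ and $m_j\asymp c_jE_j$.
- (b) $f_j\operatorname{sign}y_j$ lies in a fixed compact subinterval of $(\eta,2-\eta)$.
- (c) $c_j/c_{j-1}\le\lambda^{-1/2}$ for $j\le k$, and $c_j/c_{j-1}\ge\lambda^{1/2}$ for $j>k$.

Implied constants may depend on $\eta$, but not on $j$, $k$ or $E_0$. The symbol $o(1)$ refers to $E_0\to\infty$, uniformly in $j$ and $k$. By scaling all $c_j$ and $m_j$ together, we normalize $c_k=E_k^{-1/4}$.

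*3. From a chain to a feeder:* Let $n_j$ be the least power of two with $n_j\ge c_jE_j^{1/4}$, and let $h_j=n_j/c_j\asymp E_j^{1/4}$. By (c), $n_j$ is nonincreasing down to $n_k=1$ and nondecreasing afterwards.

A *link* of type $j$ is a path of $\lfloor h_j\rfloor$ equal lines with total reactance $h_j$. Its ends have types $j$ and $j+1$. Start from one link of type $k$ and branch outwards symmetrically, so that there are $n_j$ links of type $j$. For $1\le j\le2k$, the resulting tree has $\nu_j=\min\{n_{j-1},n_j\}$ junctions of type $j$. Their degrees are bounded by (a).

Give each end of type $j$ the value $\zeta_j$, and put zero load inside the links. Then (8) has a solution inside each link, by Brouwer's theorem applied to $f\mapsto e\mapsto y\mapsto\mathrm{sat}(y)$. Use the same solution on all links of one type.

Inside a link of type $j$ we have $|f|\le1$, and hence $|e|=O(E_j)$. It follows that $y$ differs from the affine interpolant of its end values by $O(h_j^2E_j)=o(E_j^2)$. The link's contributions to $Ly$ and $Le$ at an end differ from those of the affine interpolants by at most, respectively,
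$$\textstyle\sum|e|=o(E_j^2/h_j)\qquad\text{and}\qquad\sum|f|=o(E_j/h_j),\tag{12}$$
where the sums run over the link.

We have $m_j/\nu_j\asymp E_j/h_j$. By (11) and (12), a junction of type $j$ is therefore a port with
$$\phi=(1+o(1))\frac{m_je_j}{\nu_j},\qquad\psi=-(1+o(1))\frac{m_jf_j}{\nu_j}.$$
In the notation of Lemma IV.1,
$$\mu\asymp E_j^{3/4},\qquad\kappa\asymp E_j^{-1/4},\qquad|\phi|=o(|y_j|),\qquad-\psi/\mu=(1+o(1))f_j.$$
For large $E_0$, property (b) lets us close every junction with a bush. The links and bushes of type $j$ together contain $O(c_jE_j)$ buses.

Close the $n_0+n_{2k}$ outer ends with terminals. Once $E_0$ is fixed, the size of a terminal and the values on it are bounded independently of $k$. Finally, attach the substation by a unit line to a leaf of one terminal on the side of type $0$. This preserves (8), because $y=e=0$ at that leaf.

We have built an instance satisfying Assumptions II.1 and II.2, together with its exact equilibrium.

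*4. Proof of part (i):* Choose $a<1<a'$ in $(\eta,2-\eta)$ and a small irrational $\omega>0$. Start from $\zeta_0=(\omega,1)$. For as long as $y_j$ stays positive, set
$$e_j=1-j\omega,\qquad f_j=\begin{cases}a,&e_j>0,\\a',&e_j<0,\end{cases}\qquad y_j=y_{j-1}+\omega e_j/f_j .$$
Each step has the form
$$\zeta_j-\zeta_{j-1}=\tau_j(e_j,-f_j),\qquad\tau_j>0.\tag{13}$$
The value $y_j$ rises to $1/(2a)+O(\omega)$ and then falls. Its last positive value, say at index $J-1$, is $O(\omega)$, and $e_{J-1}=-\sqrt{a'/a}+O(\omega)$.

Take one more step (13) with $f_J=-1$. By continuity, we can choose $\tau_J=O(\omega)$ so that $y_J=-\omega e_J^2$. Then $\zeta_J=-(R^2y_0,Re_0)$ with $R=-e_J>1$. Continue the sequence by
$$\zeta_{j+J}=-(R^2y_j,Re_j),\qquad f_{j+J}=-f_j,\qquad\tau_{j+J}=R\tau_j .$$
This preserves (13), as does scaling $(y,e,\tau)$ by $(E_0^2,E_0,E_0)$.

Keep $\zeta_0,\dots,\zeta_k$ and reflect, setting $\zeta_{2k+1-j}=\zeta_j$. Take $\lambda=R^{1/J}$ and $c_j=c_k\delta^{-|j-k|}$, where $\delta>0$ is small and fixed. For $j\le k$, (13) shows that (11) holds with $m_j=(1+O(\delta))c_{j-1}\tau_j$ and with $f_j$ multiplied by $1+O(\delta)$. The other half is symmetric. Thus (a)–(c) hold.

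Fix a large $E_0$ and apply step 3. The feeder has $N=e^{O(k)}$ buses. Its middle link has zero load and at least $\lfloor\lambda^{k/4}\rfloor$ lines. On that link $y=(1+o(1))y_k$, so its midpoint is saturated.

Replacing $\ell$ by $-\ell$ changes the sign of the equilibrium. Taking $k=\lceil4\log_\lambda(2t+2)\rceil$ proves (i). ∎

*5. Proof of part (ii):* We now need distant loads to affect many buses. The chain below acts like a train of levers: it changes the amplitude by a constant factor at each step, while nearly preserving the flux in (4).

Let $\lambda=2$, $\theta=(2\eta)^{1/3}$ and $\varsigma_j=(-1)^{\lfloor j/2\rfloor}$. In this step $\theta$ is small, and the constants in $O(\theta)$ are absolute. Set
$$\begin{aligned}\zeta_j&=\varsigma_j(-E_j^2,\ E_j),&f_j&=-\varsigma_j&&(j\text{ even}),\\\zeta_j&=\varsigma_j(E_j^2/\theta,\ \theta E_j),&f_j&=\varsigma_j\theta^3&&(j\text{ odd}).\end{aligned}$$
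The inner product of (11) with $(f_j,e_j)$ determines $c_j/c_{j-1}$, and either coordinate of (11) then gives $m_j$. Define the flux $F_j=c_j(e_jy_{j+1}-y_je_{j+1})$. Up to factors $1+O(\theta)$, the values are as follows.

| | $c_j/c_{j-1}$ | $m_j$ | $F_j$ |
|---|---|---|---|
| $j$ even | $E_{j-1}^2/E_{j+1}^2$ | $(c_{j-1}+c_j)E_j$ | $c_jE_jE_{j+1}^2/\theta$ |
| $j$ odd | $E_{j-1}/E_{j+1}$ | $(c_{j-1}+c_j)E_j/\theta^2$ | $c_jE_j^2E_{j+1}/\theta$ |

Hence (a)–(c) hold, and
$$F_j\asymp c_jE_j^3,\qquad F_j/F_{j-1}=1+O(\theta).\tag{14}$$

Apply step 3. The ratios $c_j/c_{j-1}$ lie between absolute constants, and the arity $b$ is absolute. So the degrees are at most an absolute constant $\Delta_0$.

Call the part beyond the middle link, with types $j>k$, the *receiver*. By (14), the links and bushes of type $j$ contain $O(F_jE_j^{-2})$ buses, and these bounds decrease geometrically towards the middle. The receiver therefore has $O(F_{2k}E_0^{-2})$ buses outside its terminals.

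Let $\Pi$ be the sum of $d_i=e_i^2+f_iy_i$ over one receiver terminal, including its port. By (4) with $\alpha=0$, and by (12),
$$\Pi=e_o\phi-y_o\psi=(1+o(1))F_{2k}/n_{2k}\asymp E_0^{11/4}.$$

Form a second instance by setting all loads outside the receiver to zero, and mark its equilibrium quantities with primes. By uniqueness and symmetry, $y'$ is the same on all receiver terminals and is constant on their levels.

We have $\sum_id_i'=0$. Moreover, $d_i'\ge0$ where the load is zero, and $d_i'\ge-1$ everywhere. Consequently,
$$n_{2k}\Pi'\le O(F_{2k}E_0^{-2}).$$
Fix $E_0$ so large that $\Pi-\Pi'\ge1$.

This difference must be visible in the strategies. On the last two levels of a receiver terminal, $q^\star=y=0$. Suppose that $|q^{\star\prime}|\le\varepsilon<1$ there, so that $|y'|\le\varepsilon$ there. The two instances have the same loads on the terminal. Solving (8) level by level from the leaves gives $|y-y'|+|e-e'|\le C'\varepsilon$ throughout the terminal, with $C'$ independent of $k$. For small $\varepsilon$, this contradicts $\Pi-\Pi'\ge1$. Thus some $\varepsilon_0>0$, independent of $k$, satisfies
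$$\sum_{i\in\text{receiver}}|q_i^\star-q_i^{\star\prime}|^2\ge\varepsilon_0^2\,n_{2k}.$$

With $E_0$ fixed, $N=O(F_0+F_{2k})$ and $n_{2k}\asymp F_{2k}$. By (14), $n_{2k}/N\ge c'_\eta e^{-O(\theta)k}$.

Take $k=\lceil4\log_2(t+1)\rceil$, so that the middle link has more than $t$ lines. A $t$-round algorithm gives the same output on the receiver in both instances. In one of them, therefore,
$$N^{-1/2}\|\hat x-x^\star\|\ge\tfrac12\varepsilon_0\sqrt{n_{2k}/N}\ge c_\eta\,t^{-C_0\eta^{1/3}}.\qquad∎$$

## V. Conclusion

For the voltage support game of [1], linear convergence cannot be made uniform in the feeder size by any algorithm that communicates along the lines. This holds even when every inverter has spare capacity. Under Assumptions II.1 and II.2, a uniform power law survives. For small reserve and $\Delta\ge\Delta_0$, its best exponent is of order $\eta^{1/3}$, and dual gradient descent attains that order.

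These are worst-case asymptotic statements about the distance to the equilibrium strategies, and we have not optimized the constants. The lower bounds do not apply to long-range communication, such as the dense random graph simulated in [1]. We leave open the exact exponent and the case of nonuniform resistance-to-reactance ratios.
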